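# Fractional Weak Domination in Partial Monitoring: Near-Optimal Regret for Globally Observable Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In weakly observable graph bandits, the fractional weak domination number governs the coefficient of $T^{2/3}$ in the minimax regret. We define such a number $\delta_*$ for every globally observable partial monitoring game, through a covering program. For almost every loss matrix with $K$ actions, we prove that the asymptotic coefficient lies between $\delta_*^{1/3}$ and $(\delta_*\log K)^{1/3}$, up to universal constants. A parameter-free best-of-both-worlds policy attains the upper bound.

In every globally observable game and at every horizon, the same policy has regret $O((\kappa^2K)^{1/3}T^{2/3}\log K)$, where $\kappa$ measures the cost of estimating a single neighboring loss difference. This determines the worst case for games with $m$ signals. When two actions suffice to estimate each such difference, the coefficient is $(m^2K)^{1/3}$ up to a factor $\log K$. With three it can be exponential in $m$, and without restriction it is $K^{(1/3+o(1))K(m-1)}$.

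## 1 Introduction

In partial monitoring, a learner repeatedly chooses an action and receives a signal that need not reveal its loss. Every finite game has minimax regret $0$, $\Theta(\sqrt T)$, $\Theta(T^{2/3})$ or $\Theta(T)$ (Bartók et al., 2014; Lattimore and Szepesvári, 2019). The $T^{2/3}$ class consists of the games that are globally but not locally observable.

Weakly observable feedback graphs are the best understood members of this class. Their regret is described, up to logarithmic factors, by a domination number (Alon et al., 2015; Chen et al., 2021). Lee and Yoo (2026) obtained a best-of-both-worlds (BOBW) guarantee whose leading term pays only for dominating the arms that cannot observe themselves. They proposed general partial monitoring as a next step.

For general games, the standard bounds use $c_{\mathcal G}=\max\{1,2K\|G\|_\infty\}$, where $G$ is an unbiased estimation function for all differences between Pareto optimal actions. This constant ignores which observations are free and which actions can tie. Its worst-case role is also unclear: Lattimore and Szepesvári (2020) note that it can be exponential in the number of outcomes and state their belief that this is unavoidable.

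**Table 1.** Leading terms of regret bounds. $\delta^{\rm gr}_*$ is the fractional weak domination number of a graph, and AwSC is the adversarial regime with a self-bounding constraint.

| Reference | Stochastic | Adversarial | AwSC |
|---|---|---|---|
| Lattimore and Szepesvári (2020) | N/A | $(c_{\mathcal G}^2\log K)^{1/3}T^{2/3}$ | N/A |
| Dann et al. (2023); Tsuchiya and Ito (2024) | $c_{\mathcal G}^2\log K\log T/\Delta_{\min}^2$ | $(c_{\mathcal G}^2\log K)^{1/3}T^{2/3}$ | ✓ |
| Lee and Yoo (2026), graphs | $\delta^{\rm gr}_*\log^2K\log T/\Delta_{\min}^2$ | $(\delta^{\rm gr}_*\log^3K)^{1/3}T^{2/3}$ | ✓ |
| Algorithm 1, regular games | $\delta_*\log K\log T/\Delta_{\min}^2$ | $(\delta_*\log K)^{1/3}T^{2/3}$ | ✓ |
| Algorithm 1, all games | $\kappa^2K\,\mathrm{polylog}(KT)/\Delta_{\min}^2$ | $(\kappa^2K\log^3K)^{1/3}T^{2/3}$ | ✓ |

**Contributions.** We prove three results.

1. The number $\delta_*$ gives a regret lower bound in every globally observable game. In regular games, which include graph bandits with binary losses and almost every loss matrix, one BOBW policy matches it up to $(\log K)^{1/3}$.
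2. The policy has a finite-time bound with $K^{1/3}$ dependence in every globally observable game. When two actions suffice for each neighboring difference, summing estimators along a spanning tree gives $c_{\mathcal G}=O(mK^2)$ and hence $K^{4/3}$. Our exponent $1/3$ is optimal.
3. We determine the worst-case growth of the coefficient. It can be $d^{(1/3-o(1))d}$ with $d$ outcomes, which confirms the belief above.

The policy solves convex programs. We do not claim the nearly linear running time that Lee and Yoo obtain for graphs.

## 2 Preliminaries

A game has $K$ actions and $d$ outcomes. Action $c$ has a known loss vector $\ell_c\in[0,1]^d$ and a known signal map $\Phi_c$ on $[d]$ with at most $m$ values. In round $t$, the environment chooses an outcome $z_t$, possibly depending on the past. The learner plays $A_t$ and observes $\Phi_{A_t}(z_t)$. The pseudo-regret is

$$\mathrm{Reg}_T=\max_a\mathbb E\sum_{t=1}^T\big(\ell_{A_t}(z_t)-\ell_a(z_t)\big),$$

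and $\mathrm{Reg}^*_T$ is its minimax value. In the AwSC regime $(\Delta,C,T)$ of Zimmert and Seldin (2021),

$$\mathrm{Reg}_T\ge\mathbb E\sum_{t=1}^T\Delta_{A_t}-C.\tag{1}$$

Here $\Delta\in[0,1]^K$ has exactly one zero entry, and $\Delta_{\min}$ is its smallest positive entry. The case $C=0$ includes i.i.d. outcomes with a unique optimal action.

We assume $T\ge2$. The symbol $\lesssim$ hides universal constants, and $C_{\mathcal G}$ denotes a constant depending only on the game.

### 2.1 Globally observable games

Let $\mathcal P_d$ be the probability simplex. For $\xi\in\mathbb R^d$, write $\ell_a(\xi)=\langle\ell_a,\xi\rangle$ and $\xi^c(\sigma)=\sum_{z:\Phi_c(z)=\sigma}\xi_z$. For $q\in\mathcal P_d$, define

$$h(q)=\min_a\ell_a(q),\qquad g_q(a)=\ell_a(q)-h(q),\qquad F(q)=\{a:g_q(a)=0\}.$$

The cell of $a$ is $\{q:a\in F(q)\}$. Let $V$ contain one action for each full-dimensional cell, and assume $|V|\ge2$. The minimum defining $h$ is always attained in $V$.

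Two actions of $V$ are neighbors if their cells meet in dimension $d-2$. This graph is connected (Lemma 11). For an edge $e=\{u,v\}$, put $\ell_e=\ell_u-\ell_v$ with either orientation, and define its length by $\|e\|=\|\ell_e\|_\infty\in(0,1]$.

Throughout, the game is *globally observable*: every edge has a representation

$$\ell_e(z)=\sum_c f_c(\Phi_c(z))\quad\text{for all }z.\tag{2}$$

It is *locally observable* if (2) needs only actions whose cells contain the common face of the two cells. It has *order at most $j$* if each edge has a representation with at most $j$ nonzero $f_c$. Finally, minimizing over representations (2), set

$$\kappa=\max_e\min_f\frac{\sum_c\|f_c\|_\infty}{\|e\|}\ge1.$$

**Definition 1.** For $q$ of full support, let $\chi_{q,c}(\xi)=\sum_\sigma\xi^c(\sigma)^2/q^c(\sigma)$. Let $\delta_*(q)$ be the value of

$$\begin{aligned}&\text{minimize}&&\sum_c g_q(c)\,y_c\quad\text{over }y\in\mathbb R_+^K,\\&\text{subject to}&&\sum_c y_c\,\chi_{q,c}(\xi)\ge(\ell_u(\xi)-\ell_v(\xi))^2,\end{aligned}\tag{3}$$

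where the constraint ranges over all $u,v\in F(q)\cap V$ and all $\xi$ with $\sum_z\xi_z=0$. The *fractional weak domination number* of the game is $\delta_*=\sup_q\delta_*(q)$.

Only tied actions need to be compared in (3). Their own signals cost nothing, so they play the role of self-loops.

**Definition 2.** A game is *regular* if, for every $q\in\mathcal P_d$, some $q'$ of full support satisfies $F(q')=F(q)$.

**Lemma 3.**

(i) We have $\delta_*\le c_{\mathcal G}^2$. If the game is not locally observable, then $\delta_*>0$.

(ii) Lebesgue-almost every loss matrix gives a regular game.

(iii) Observable graph bandits with binary losses are regular and satisfy $\delta_*\le\delta_*^{\rm gr}$.

The proof is in Appendix A.

### 2.2 Frameworks for partial monitoring policies

Exploration by optimization chooses the sampling distribution and the loss estimator together (Lattimore and Szepesvári, 2020). Its duality with Bayesian information measures was developed by Lattimore and György (2021) and Foster et al. (2022), and we use that duality. These works and Lattimore (2022) relate minimax regret to variational problems over priors, with horizon-dependent slack. Our task is to evaluate such a problem.

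Kirschner et al. (2020) and Di Gennaro et al. (2025) give upper bounds for linear games in terms of alignment and design constants, which are tight in particular examples. Pricing observations by gaps, as in (3), comes from stochastic lower bounds (Graves and Lai, 1997; Komiyama et al., 2015).

### 2.3 Adaptive learning rates

Our use of Tsallis entropy with exponent close to one, and of a learning rate that matches the penalty to the per-round cost, follows Ito et al. (2024) and Tsuchiya and Ito (2024). Restricting the sampling distribution so that (1) becomes useful is due to Tsuchiya et al. (2023, 2024). We impose a weaker restriction, on its largest coordinate only.

## 3 Proposed Policy

Let $\Lambda=3+\log K$ and $\alpha=1-1/\Lambda$. For a distribution $w$ on $V$, define

$$H(w)=\frac{\sum_a w_a^\alpha-1}{\alpha(1-\alpha)},\qquad\mu(w)=1-\max_a w_a.$$

Let $\mathrm{Br}$ be the Bregman divergence of $-H$.

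### 3.1 Exploration and loss estimator

For $w$ of full support and $\beta>0$, put

$$\Psi(G)=\max_u\{-\langle G,u\rangle-\beta\,\mathrm{Br}(u,w)\},$$

where $u$ ranges over distributions on $V$. Let $\mathrm{opt}(w,\beta)$ be the infimum of

$$\max_{z\in[d],\,a\in V}\ \sum_c p_c\Big[\ell_c(z)-\ell_a(z)+G(c,\Phi_c(z))_a+\Psi\big(G(c,\Phi_c(z))\big)\Big].\tag{4}$$

The variables are vectors $G(c,\sigma)\in\mathbb R^V$ and a full-support distribution $p$ on $[K]$ with $\max_c p_c\le1-\mu(w)/8$. The estimator may be biased.

The problem is convex in the variables $(p_c,\,p_cG(c,\cdot))_c$. Taking $G=0$ shows that $\mathrm{opt}\le1$.

### 3.2 Choice of parameters

Given cumulative estimates $\hat L_t$, define

$$w_t(\beta)=\arg\min_w\{\langle\hat L_t,w\rangle-\beta H(w)\},\qquad x_t(\beta)=\max\{\mu(w_t(\beta)),1/t\},$$

and $v_t(\beta)=\max\{\mathrm{opt}(w_t(\beta),\beta),0\}+t^{-2}$. We choose $\beta_t$ as the smallest solution $\beta>\beta_{t-1}$ of

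$$(\beta-\beta_{t-1})\,\Lambda\,x_t(\beta)^\alpha=v_t(\beta).\tag{5}$$

Both sides are continuous, by (6) below. The left side starts at zero and tends to infinity, while the right side lies in $(0,2]$. Hence a solution exists. We write $w_t,x_t,v_t$ for the values at $\beta_t$.

**Algorithm 1.** Set $\hat L_1=0$ and $\beta_0=1$. In round $t$:

1. Compute $\beta_t$, $w_t$ and $v_t$ from (5).
2. Find a feasible $(p_t,G_t)$ for which (4) is at most $v_t$.
3. Play $A_t\sim p_t$ and observe $\sigma_t$.
4. Set $\hat\ell_t=G_t(A_t,\sigma_t)$ and $\hat L_{t+1}=\hat L_t+\hat\ell_t$.

### 3.3 Theoretical guarantee

We begin with the adversarial regime. All proofs are in the appendices.

**Theorem 4.** Algorithm 1 satisfies the following bounds.

(a) In every game, $\mathrm{Reg}_T\lesssim(\kappa^2K)^{1/3}T^{2/3}\log K$.

(b) In a regular game with $\delta_*>0$, $\mathrm{Reg}_T\lesssim(\delta_*\log K)^{1/3}T^{2/3}+C_{\mathcal G}\sqrt T$.

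The same policy adapts to self-bounding constraints.

**Theorem 5.** Under (1), Algorithm 1 satisfies

$$\mathrm{Reg}_T\lesssim R_1+(C^2R_1)^{1/3}+R_2+\sqrt{CR_2}$$

with the following choices.

(a) In every game, $R_1=\kappa^2K\min\{\log^2(KT),K\}\log K\log T/\Delta_{\min}^2$ and $R_2=0$.

(b) In a regular game with $\delta_*>0$, $R_1=\delta_*\log K\log T/\Delta_{\min}^2$ and $R_2=C_{\mathcal G}\log T/\Delta_{\min}$.

The next result shows that Theorem 4(b) is nearly optimal for each individual game.

**Theorem 6.** Every globally observable game satisfies

$$\liminf_{T\to\infty}\mathrm{Reg}_T^*/T^{2/3}\ge\delta_*^{1/3}/64.$$

Let $W(K,m,j)$ be the supremum of $\limsup_T\mathrm{Reg}_T^*/T^{2/3}$ over games with at most $K$ actions, at most $m$ signals and order at most $j$.

**Theorem 7.**

(a) For $K\ge4$ and $m\ge2$, $(m^2K)^{1/3}\lesssim W(K,m,2)\lesssim(m^2K)^{1/3}\log K$.

(b) As $m\to\infty$, $W(5,m,3)=2^{\Theta(m)}$.

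(c) As $K\to\infty$, $W(K,m,K)=K^{(1/3+o(1))K(m-1)}$, uniformly in $m\ge2$.

For $m=2$, the games constructed for (c) have $d=K-2$ outcomes. This gives the coefficient $d^{(1/3-o(1))d}$.

## 4 Conclusion

Fractional weak domination extends from graphs to partial monitoring. It determines the $T^{2/3}$ coefficient of each regular, non-locally observable game up to $(\log K)^{1/3}$, and one BOBW policy attains this bound together with the worst-case rates.

Three questions remain open here: an explicit game-by-game formula for nonregular games, removal of the factor $\min\{\log^2(KT),K\}$ from Theorem 5(a), and an implementation without convex optimization.

## References

- Alon, Cesa-Bianchi, Dekel and Koren (2015). Online learning with feedback graphs: Beyond bandits. *COLT*.
- Alon and Vũ (1997). Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *J. Combin. Theory A*.
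- Bartók, Foster, Pál, Rakhlin and Szepesvári (2014). Partial monitoring: Classification, regret bounds, and algorithms. *Math. Oper. Res.*
- Chen, Huang, Li and Zhang (2021). Understanding bandits with graph feedback. *NeurIPS*.
- Dann, Wei and Zimmert (2023). A blackbox approach to best of both worlds in bandits and beyond. *COLT*.
- Di Gennaro, Eldowa and Cesa-Bianchi (2025). Instance-dependent regret bounds for nonstochastic linear partial monitoring. arXiv:2510.19158.
- Foster and Rakhlin (2012). No internal regret via neighborhood watch. *AISTATS*.
- Foster, Rakhlin, Sekhari and Sridharan (2022). On the complexity of adversarial decision making. *NeurIPS*.
- Graves and Lai (1997). Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.*
- Hajłasz (1996). Sobolev spaces on an arbitrary metric space. *Potential Analysis*.
- Ito, Tsuchiya and Honda (2024). Adaptive learning rate for follow-the-regularized-leader: Competitive analysis and best-of-both-worlds. *COLT*.
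- Kirschner, Lattimore and Krause (2020). Information directed sampling for linear partial monitoring. *COLT*.
- Komiyama, Honda and Nakagawa (2015). Regret lower bound and optimal algorithm in finite stochastic partial monitoring. *NeurIPS*.
- Lattimore (2022). Minimax regret for partial monitoring: Infinite outcomes and Rustichini's regret. *COLT*.
- Lattimore and György (2021). Mirror descent and the information ratio. *COLT*.
- Lattimore and Szepesvári (2019). An information-theoretic approach to minimax regret in partial monitoring. *COLT*.
- Lattimore and Szepesvári (2020). Exploration by optimisation in partial monitoring. *COLT*.
- Lee and Yoo (2026). Nearly linear-time follow-the-perturbed-leader for weakly observable graph bandits. arXiv:2611.04307.
- Lyons and Peres (2016). *Probability on Trees and Networks*. Cambridge University Press.
- Miller, Peng and Xu (2013). Parallel graph decompositions using random shifts. *SPAA*.
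- Tsuchiya and Ito (2024). A simple and adaptive learning rate for FTRL in online learning with minimax regret of $\Theta(T^{2/3})$ and its application to best-of-both-worlds. *NeurIPS*.
- Tsuchiya, Ito and Honda (2023). Best-of-both-worlds algorithms for partial monitoring. *ALT*.
- Tsuchiya, Ito and Honda (2024). Exploration by optimization with hybrid regularizers. *ICML*.
- Zimmert and Seldin (2021). Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *JMLR*.

## Appendix A. Proof of Lemma 3

(i) An unbiased estimation function satisfies $\ell_u(z)-\ell_v(z)=\sum_c[G(c,\Phi_c(z))_u-G(c,\Phi_c(z))_v]$ for $u,v\in V$. Since $\|\xi^c\|_1^2\le\chi_{q,c}(\xi)$, the choice $y_c=4K\|G\|_\infty^2$ is feasible in (3). Its cost is at most $c_{\mathcal G}^2$.

Suppose an edge $e$ is not locally observable, and take $q$ in the relative interior of its common face. Then $q$ has full support, and $\ell_e$ is outside the span of the signal indicators of the actions in $F(q)$. Some $\xi$ is orthogonal to this span and has $\ell_e(\xi)\ne0$. The span contains the constants, so $\xi$ sums to zero. Its constraint in (3) forces a positive cost.

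(ii) Let $q$ have support $S$, and take the $|F(q)|-1$ differences between one tied action and the others. For almost every loss matrix, their restrictions to $S$ have rank $\min\{|F(q)|-1,|S|\}$. They annihilate $q$, so this rank is $|F(q)|-1$. We can therefore add small positive masses outside $S$, correct on $S$ to preserve the ties, and normalize. Strict inequalities persist.

(iii) Every nonempty set of arms is the tie set of a full-support product distribution, so the game is regular. If $c$ observes $u$, Cauchy–Schwarz gives $\chi_{q,c}(\xi)\ge4\ell_u(\xi)^2$. Let $x^*$ be an optimal fractional cover of the arms without self-loops. Then $y=x^*+\mathbf 1_{F(q)}$ is feasible and costs at most $\delta_*^{\rm gr}$. ∎

## Appendix B. Proof sketch

The regret reduces to the values of the one-round problem.

**Lemma 8.** Algorithm 1 satisfies $\mathrm{Reg}_T\le5\Lambda+6\,\mathbb E\sum_t v_t$.

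To bound these values, define for $x\in(0,1]$

$$\Gamma(x)=\kappa^2K\min\{(\Lambda+\log(1/x))^2,K\}.$$

The function $\Gamma$ is nonincreasing, $x\Gamma(x)$ is nondecreasing, and $\Gamma(x)x^{2(1-\alpha)}\le\Gamma(1)$. The last fact follows from $(1+s)e^{-s}\le1$.

**Lemma 9.** For $\mu(w)\le x\le1$,

$$\mathrm{opt}(w,\beta)\lesssim\sqrt{\Gamma x^{2-\alpha}/\beta}+Ux^{1-\alpha}/\beta$$

holds with the following choices.

(a) In every game, $\Gamma=\Gamma(x)$ and $U=\sqrt{\Gamma(x)}$.

(b) In a regular game with $\delta_*>0$, $\Gamma=\delta_*$ and $U=C_{\mathcal G}\ge1$.

Part (b) follows by localizing around tie sets. Part (a) rests on the next inequality, which is our main technical result and is proved in Appendix G.

**Lemma 10.** Let $\theta$ be a finitely supported random point of $\mathcal P_d$ with mean $q$. Suppose that $\mathbb E\,\ell_e(\theta-q)^2\le s^2\|e\|^2$ for every edge, and that $\theta$ is constant on an event of probability $1-\eta$, where $0<\eta\le1$. Then

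$$h(q)-\mathbb Eh(\theta)\lesssim s\sqrt{K\eta}\,\min\{\Lambda+\log(1/\eta),\sqrt K\}.$$

## Appendix C. Proofs of lemmas for Appendix B

### C.1 Proof of Lemma 8: regret decomposition

Hölder's inequality gives $H(w)\le\frac32\Lambda K^{1/\Lambda}\mu(w)^\alpha\le5\Lambda\mu(w)^\alpha$. Let $M_t(\beta)=\min_w\{\langle\hat L_t,w\rangle-\beta H(w)\}$, and let $\Psi_t$ be $\Psi$ at $(w_t,\beta_t)$. Since $w_t$ is interior,

$$M_{t+1}(\beta_t)-M_t(\beta_t)=-\Psi_t(\hat\ell_t).$$

By (5), $M_t(\beta_{t-1})-M_t(\beta_t)\le(\beta_t-\beta_{t-1})H(w_t)\le5v_t$. Also $M_1(\beta_0)\ge-5\Lambda$ and $M_{T+1}(\beta_T)\le\hat L_{T+1,a}$ for $a\in V$. Telescoping yields

$$-\sum_t\big(\hat\ell_{t,a}+\Psi_t(\hat\ell_t)\big)\le5\Lambda+5\sum_t v_t.$$

Add the guarantee that (4) is at most $v_t$ and take expectations. An optimal comparator can be chosen in $V$, so the claim follows. ∎

### C.2 Proof of Lemma 9: the one-round problem

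**Duality.** The objective (4) is a maximum of finitely many convex functions. By the minimax theorem, we may first fix a law $\nu$ of $(z,a)$. Convex duality gives $\inf_G\{\langle G,u\rangle+\Psi(G)\}=-\beta\,\mathrm{Br}(u,w)$. Therefore

$$\mathrm{opt}(w,\beta)=\max_\nu\min_p\sum_c p_c\Big[r(c)-\beta\,\mathbb E_\nu\mathrm{Br}\big(\nu(\cdot\mid\Phi_c(z)),w\big)\Big].\tag{6}$$

Here $r(c)=\mathbb E_\nu[\ell_c(z)-\ell_a(z)]$, the conditional law is that of $a$, and $p$ ranges over the closure of the feasible set. Berge's maximum theorem shows that (6) is continuous in $(w,\beta)$.

Write $\mathrm{He}(u,w)=\sum_i(\sqrt{u_i}-\sqrt{w_i})^2$ and $\mu=\mu(w)$. Let $a^\circ$ maximize $w$. We claim that

$$\mathrm{Br}(u,w)\ge x^{\alpha-1}\mathrm{He}(u,w)/7.\tag{7}$$

Coordinate $i$ contributes $w_i^\alpha\psi(u_i/w_i)$, where $\psi(1)=\psi'(1)=0$ and $\psi''(t)=t^{\alpha-2}$. We have $\psi(t)\ge(\sqrt t-1)^2$: compare second derivatives for $t\ge1$, and use $\psi(t)\ge t\log t-t+1$ for $t\le1$.

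Every $i\ne a^\circ$ has $w_i\le x$, and so does $a^\circ$ if $\mu\ge1/2$. If $\mu<1/2$, then

$$(\sqrt{u_{a^\circ}}-\sqrt{w_{a^\circ}})^2\le2(u_{a^\circ}-w_{a^\circ})^2\le6\sum_{i\ne a^\circ}(\sqrt{u_i}-\sqrt{w_i})^2.$$

This proves (7).

**Information.** Fix $\nu$. Let $q$ be the law of $z$, and let $\theta_a$ be its law given $a$. Put $\gamma=\beta x^{\alpha-1}/7$ and

$$I_c=\sum_{a,\sigma}\Big(\sqrt{\nu(a)\theta_a^c(\sigma)}-\sqrt{w_aq^c(\sigma)}\Big)^2,\qquad I_*=\max_c I_c=I_{c_*}.$$

By (7), the bracket in (6) is at most $r(c)-\gamma I_c$.

Minimizing each summand of $I_c$ over $w_a$ gives $I_c\ge\mathbb E[1-(\sum_\sigma\sqrt{\theta_a^c(\sigma)q^c(\sigma)})^2]$. Hence

$$\mathbb E\,\mathrm{TV}(\theta_a^c,q^c)^2\le I_c,\qquad\mathbb E\,\mathrm{He}(\theta_a^c,q^c)\le2I_c.\tag{8}$$

Let $v_*\in V$ be optimal at $q$. Data processing for $\mathrm{He}$ gives

$$\nu(a\ne a^\circ)\le2x+2I_*,\qquad\mu\le2\nu(a\ne v_*)+2I_*.\tag{9}$$

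Let $\Delta_q$ be the smallest gap $g_q$ on $V\setminus\{v_*\}$. Let $p^0$ put mass $\mu/4$ on an action attaining it, and the rest on $v_*$. The Bayesian regret of $p^0$ is $b=r(v_*)+\mu\Delta_q/4$.

**A sufficient condition.** Suppose that for each $\nu$ there is $y\ge0$ with

$$\langle g_q,y\rangle\lesssim\Gamma,\qquad\|y\|_1\lesssim\Gamma+\sqrt{\Gamma U},\qquad b\lesssim\sqrt{x\langle y,I\rangle}+UI_*.\tag{10}$$

Set $\varepsilon=\sqrt{x/(\Gamma\gamma)}$ and $\zeta=\varepsilon y+(c_0U/\gamma)\mathbf 1_{c_*}$, where $c_0$ is the constant in the last inequality of (10).

If $\|\zeta\|_1>1/2$, then $\sqrt{\Gamma x/\gamma}+U/\gamma\gtrsim1$, and the lemma follows from $\mathrm{opt}\le1$. Otherwise $p=(1-\|\zeta\|_1)p^0+\zeta$ is feasible in (6). Its value is at most

$$b+\langle g_q,\zeta\rangle-\gamma\langle\zeta,I\rangle\lesssim\frac{x}{\gamma\varepsilon}+\varepsilon\Gamma+\frac U\gamma\lesssim\sqrt{\Gamma x/\gamma}+U/\gamma,$$

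which is the desired bound. It remains to verify (10).

**Part (a).** By (2) and (8), $\theta_a$ satisfies the hypothesis of Lemma 10 with $s=2\kappa\sqrt{I_*}$ and $\eta=\nu(a\ne a^\circ)$. Write $r(v_*)=R-\bar g$, where

$$R=h(q)-\mathbb Eh(\theta_a),\qquad\bar g=\mathbb E\,g_{\theta_a}(a).$$

If $\eta=0$, then $R=0$. Otherwise Lemma 10, (9) and the monotonicity properties of $\Gamma$ give

$$R\lesssim\sqrt{\eta\Gamma(\eta)I_*}\lesssim\sqrt{\Gamma(x)(x+I_*)I_*}.$$

Let $N$ be the maximum of $|\ell_e(\theta_a-q)|$ over edges at $v_*$, so that $\mathbb EN^2\le Ks^2$. Lemma 11(ii) gives $g_{\theta_a}(a)\ge\Delta_q-N$ whenever $a\ne v_*$.

Average this conditionally on $a\ne v_*$ and multiply by $\mu'=\min\{\mu,\nu(a\ne v_*)\}$. Cauchy–Schwarz yields

$$\mu'\Delta_q\le\bar g+s\sqrt{K\mu},$$

which is trivial if $\mu'=0$. Since $\mu\le2\mu'+2I_*$ by (9), we obtain $b\le R+s\sqrt{Kx}+I_*$. Thus (10) holds with $y=\Gamma(x)\mathbf 1_{c_*}$.

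**Part (b).** Fix $q_0\in\mathcal P_d$ and put $F=F(q_0)$. Take $q'$ from Definition 2, and let $q_1=(q_0+q')/2$. Then $F(q_1)=F$ and $g_{q_0}\le2g_{q_1}$.

Choose $y$ feasible for (3) at $q_1$ with cost at most $2\delta_*$. There are $g_0>0$ and a neighborhood of $q_0$ on which

$$q\le3q_1,\qquad\langle g_q,y\rangle\le5\delta_*,\qquad g_q(c)\ge g_0\ \text{ for }c\notin F.$$

Finitely many such neighborhoods cover $\mathcal P_d$. It therefore suffices to prove (10) when $q$ lies in this one, with $U$ depending on the neighborhood.

Let $u=a^\circ$ if $a^\circ\in F$, and otherwise take any $u\in F\cap V$. Since $\mathbb E\theta_a=q$,

$$r(v_*)=\mathbb E[(\ell_u-\ell_a)(\theta_a-q)-g_q(a)].$$

Together with (9), this gives

$$b\le\mathbb E\big[(\ell_u-\ell_a)(\theta_a-q)-g_q(a)/2\big]+I_*.\tag{11}$$

Let $\tau_a=\max_c\mathrm{TV}(\theta_a^c,q^c)$ and $\tau_0=\min\{\min_z q_{1,z},\,g_0/(4\kappa K)\}$. Split the expectation in (11) into three events.

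- If $\tau_a>\tau_0$, the integrand is at most $2$. By (8), this event has probability at most $KI_*/\tau_0^2$.
- If $\tau_a\le\tau_0$ and $a\notin F$, summing (2) along a path bounds the first term by $2\kappa K\tau_0\le g_0/2$. The integrand is nonpositive.
- If $\tau_a\le\tau_0$ and $a\in F$, then $\theta_a^c$ and $q^c$ are at most $4q_1^c$. Hence $\chi_{q_1,c}(\theta_a-q)\le16\,\mathrm{He}(\theta_a^c,q^c)$. The first term vanishes unless $a\ne a^\circ$. By (3), (8), (9) and Cauchy–Schwarz, this event contributes at most $8\sqrt{(x+I_*)\langle y,I\rangle}$.

Since $\langle y,I\rangle\le\|y\|_1I_*$, condition (10) holds with $\Gamma=\delta_*$ and a sufficiently large $U$. ∎

## Appendix D. Proof of Theorem 4: Adversarial regime

Take $(\Gamma,U)=(\kappa^2K\Lambda^2,\kappa\sqrt K\Lambda)$ for (a), and $(\Gamma,U)=(\delta_*,C_{\mathcal G})$ for (b). Lemma 9 and $\Gamma(x)x^{2(1-\alpha)}\le\Gamma(1)$ give

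$$v_t\lesssim\sqrt{\Gamma/\beta_t}+U/\beta_t+t^{-2}.$$

For any $B>0$, the rounds with $\beta_t\le B$ contribute at most $\Lambda B$ to $\sum_t v_t$, by (5). Bound the other rounds by the display, and choose $B=(\Gamma T^2/\Lambda^2)^{1/3}+\sqrt{UT/\Lambda}$. Lemma 8 yields

$$\mathrm{Reg}_T\lesssim\Lambda+(\Gamma\Lambda)^{1/3}T^{2/3}+\sqrt{U\Lambda T}.$$

This is (b). In case (a), the middle term dominates. ∎

## Appendix E. Proof of Theorem 5: Adversarial regime with self-bounding constraints

Take $(\Gamma,U)=(\Gamma(1/T),\sqrt{\Gamma(1/T)})$ for (a), and $(\delta_*,C_{\mathcal G})$ for (b). Put $r_t=1-\beta_{t-1}/\beta_t$. By (5), $v_t=\Lambda x_t^\alpha\beta_t r_t$ and $\beta_t-\beta_{t-1}\le t$. Hence $\sum_t r_t\le\log\beta_T\lesssim\log T$.

Consider which term dominates in the bound on $v_t$ from Lemma 9. Each round satisfies at least one of

$$v_t^3\lesssim\Gamma\Lambda x_t^2r_t,\qquad v_t^2\lesssim U\Lambda x_tr_t,\qquad v_t\lesssim t^{-2}.$$

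Let $X=\mathbb E\sum_t x_t$. Lemma 8 and the inequalities of Hölder and Jensen give

$$\mathrm{Reg}_T\lesssim\Lambda+(\Gamma\Lambda\log T)^{1/3}X^{2/3}+\sqrt{U\Lambda X\log T}.$$

The restriction on $p_t$ and (1) imply $X\le8(\mathrm{Reg}_T+C)/\Delta_{\min}+1+\log T$. Substituting and applying Young's inequality proves the bound with

$$R_1=\Gamma\Lambda\log T/\Delta_{\min}^2,\qquad R_2=U\Lambda\log T/\Delta_{\min}.$$

In case (a), $R_2\le R_1$ and $\sqrt{CR_1}\le R_1+(C^2R_1)^{1/3}$, so the terms with $R_2$ can be dropped. ∎

## Appendix F. Lower bounds and worst-case games

### F.1 Proof of Theorem 6

Fix $q$ of full support with $\delta=\delta_*(q)>0$, and fix a policy. Let $n_c$ be its expected number of plays of $c$ under i.i.d. outcomes from $q$. Set $\lambda=(\delta/T)^{2/3}$. If $\langle g_q,n\rangle\ge\delta/(2\lambda)$, the regret under $q$ is already large enough.

Otherwise $y_c=\lambda n_c+\delta/(2K)$ costs less than $\delta$, so it violates (3). Thus there are $u,v\in F(q)\cap V$ and a vector $\xi$ summing to zero with

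$$\ell_u(\xi)-\ell_v(\xi)=1,\qquad\sum_c y_c\chi_{q,c}(\xi)<1.$$

Project $\xi$ onto the span of all signal indicators. This preserves every $\xi^c$, and by global observability it preserves $\ell_u(\xi)-\ell_v(\xi)$. Since $\chi_{q,c}(\xi)\le2K/\delta$ for every $c$, the projected vector is bounded independently of $T$ and the policy.

Put $\varepsilon=\sqrt\lambda/4$ and $q_\pm=q\pm\varepsilon\xi$. For large $T$, these are distributions with $q_\pm\ge q/2$. Let $P$ and $P_\pm$ be the corresponding laws of the history. The chain rule and the $\chi^2$ bound on relative entropy give

$$\mathrm{KL}(P\,\|\,P_\pm)\le2\varepsilon^2\sum_c n_c\chi_{q,c}(\xi)\le1/8.$$

By Pinsker's inequality, $\mathrm{TV}(P_+,P_-)\le1/2$.

Comparing with $v$ under $q_+$ and with $u$ under $q_-$ shows that every action has $g_{q_+}(c)+g_{q_-}(c)\ge\varepsilon$. On each history, one of the two cumulative gaps is therefore at least $\varepsilon T/2$. The two regrets sum to at least $\varepsilon T/4$, so one of them exceeds $\delta^{1/3}T^{2/3}/64$. Take the supremum over $q$. ∎

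### F.2 Proof of Theorem 7

**Upper bounds.** We use standard estimates for (2), as in Lattimore and Szepesvári (2019).

For order two, form the bipartite graph on the two actions' signals, with one edge per outcome. Normalize one value of $f$ to zero in each component. Following paths bounds all values by $2m\|e\|$, so $\kappa\le4m$.

For order $j$, the system (2) has a zero-one matrix with at most $j$ ones per row and rank $n\le j(m-1)+1$. Solve it on a nonsingular $n\times n$ submatrix. Cramer's rule and Hadamard's inequality give $\kappa\le nj^{(n+1)/2}$. Theorem 4(a) now gives all three upper bounds.

In the constructions below, *candidates* have constant signals. *Observers* have distinct constant losses in $[3/4,1]$, and their gaps at the chosen $q$ are at least $1/2$. By Theorem 6, it suffices to bound $\delta_*$ from below.

**Part (a).** Let $n=\lfloor K/2\rfloor$. Outcomes are pairs $(b,N)\in\{0,1\}^n\times[m-1]$. Candidate $i$ loses $b_i/2$, and observer $i$ sees $N+b_i$. This game has order at most two.

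Under $q$, let $b$ be uniform and let $N$ be independent with law $P(k)=(2/m)\sin^2(\pi k/m)$. Take $\xi(b,N)=q(b,N)(2b_i-1)$. This direction changes the loss difference between candidate $i$ and any other candidate by $1/4$. It affects only the signal of observer $i$, for which

$$\chi_{q,i}(\xi)=\sum_k\frac{(P(k)-P(k-1))^2}{2(P(k)+P(k-1))}\le\sum_k\big(\sqrt{P(k)}-\sqrt{P(k-1)}\big)^2\le\frac{2\pi^2}{m^2}.$$

Thus (3) forces weight $\gtrsim m^2$ on every observer, and $\delta_*\gtrsim m^2K$.

**A matrix construction.** Let $M$ be an invertible $n\times n$ zero-one matrix, and suppose $M^{-1}$ has an entry of magnitude $X$ in column $i$. Suppose its rows split into $j$ classes, each containing at most $m-1$ rows with disjoint supports.

Use outcomes $\{0,\dots,n\}$ and one observer per class. The observer reports which of its rows contains the outcome, or reports that none does. The rows and the constant function span all functions on the outcomes, so any losses give a globally observable game of order at most $j$.

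Let $\xi$ be column $i$ of $M^{-1}$, extended to outcome $0$ so that it sums to zero. Add two candidates. One loses $1/2$ at a fixed maximizer of $\xi$, the other loses $1/2$ at a fixed minimizer, and both lose zero elsewhere.

The candidates tie under uniform $q$, and $\xi$ changes their difference by at least $X/2$. Only the observer owning row $i$ is affected by $\xi$, with $\chi_{q,c}(\xi)\le2(n+1)$. Hence

$$\delta_*\ge X^2/(16(n+1)).\tag{12}$$

**Part (b).** Use columns $a_k,b_k,c_k$ for $k\in[m-1]$, and three classes of rows:

- the sets $\{a_k,b_k\}$;
- the sets $\{a_k,c_k\}$;
- the set $\{a_1\}$ and the sets $\{b_k,c_k,a_{k+1}\}$ for $k\le m-2$.

The matrix is triangular with unit diagonal after reordering. Put right side $1$ on the row $\{a_1\}$ and $0$ elsewhere. The solution doubles from $a_k$ to $a_{k+1}$, so (12) applies with $X=2^{m-2}$.

**Part (c).** Alon and Vũ (1997) proved that the largest magnitude of an entry in the inverse of an invertible $n\times n$ zero-one matrix is $n^{(1/2+o(1))n}$. Take such a matrix $A$ of size $K-3$, with extremal entry $(A^{-1})_{ki}$.

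Place $m-1$ copies of $A$ on the diagonal of $M$. In row $i$ of each block after the first, add a one in column $k$ of the preceding block. Forward substitution gives an inverse entry of magnitude $|(A^{-1})_{ki}|^{m-1}$.

Group the rows by their index within a block, splitting index $i$ into two classes by block parity. This gives $K-2$ classes of disjoint rows. Now (12) and Theorem 6 give (c). ∎

## Appendix G. Proofs of auxiliary lemmas

The first lemma is the familiar local-to-global property of cells (compare Foster and Rakhlin, 2012; Lattimore and Szepesvári, 2019).

**Lemma 11.**

(i) For $v,a\in V$, there are $\lambda^a_{vu}\ge0$, indexed by the neighbors $u$ of $v$, such that coordinatewise

$$\sum_u\lambda^a_{vu}(\ell_u-\ell_v)\le\ell_a-\ell_v.\tag{13}$$

(ii) The neighbor graph is connected. If $\theta\in\mathcal P_d$ and $\ell_u(\theta)-\ell_v(\theta)\ge\Delta>0$ for all neighbors $u$ of $v$, then the same inequality holds for all $u\in V\setminus\{v\}$.

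*Proof.* Each facet of the cell of $v$ lies on the boundary of $\mathcal P_d$ or on a hyperplane shared with a neighbor. The cone over the cell is therefore defined by nonnegativity and the neighbor inequalities. Since $\ell_a-\ell_v$ is nonnegative on this cone, Farkas' lemma gives (13).

By (13), every local minimum of $u\mapsto\ell_u(\theta)$ is global. For generic $\theta$ the values are distinct, so every vertex has a descending path to the minimizer. This proves connectivity. The last vertex before the minimizer is one of its neighbors, which proves the remaining claim for generic $\theta$. Continuity extends it to all $\theta$. ∎

Let $\mathrm{dist}$ be the path metric with edge lengths $\|e\|$. For $\theta_0,\theta_1\in\mathcal P_d$, define

$$J(\theta_0,\theta_1)=\min_{v\in V}\big(g_{\theta_0}(v)+g_{\theta_1}(v)\big)=2h\Big(\frac{\theta_0+\theta_1}2\Big)-h(\theta_0)-h(\theta_1).$$

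The next lemma uses a pointwise gradient in the sense of Hajłasz (1996), at a single scale.

**Lemma 12.** Let $\varphi=g_{\theta_0}-g_{\theta_1}$. Suppose $D\in\mathbb R_+^V$ satisfies $|\varphi(u)-\varphi(v)|\le D_u+D_v$ whenever $\mathrm{dist}(u,v)\le3$. Then $J(\theta_0,\theta_1)\le112\|D\|_2$.

### G.1 Proof of Lemma 12

Write $J=J(\theta_0,\theta_1)$ and $g_i=g_{\theta_i}$. We may assume $J>0$ and $\max_v D_v\le J/48$. We use (13) as jump rates for a walk that is steered back and forth across a level of $\varphi$.

**Step 1: the walk.** Fix $s$ with $|s|\le J/4$. Call $v$ *high* if $\varphi(v)-s>4D_v$, and *low* if $\varphi(v)-s<-4D_v$.

Let $a_i\in V$ be optimal for $\theta_i$. Run a continuous-time walk for six time units. In mode $i\in\{0,1\}$, it jumps with rates $\lambda^{a_i}$. It switches from mode $0$ to mode $1$ on reaching a low vertex, and back on reaching a high vertex. Start at a minimizer of $g_0+g_1$, in a mode that does not switch immediately. The *overshoot* of a switch at $v$ is $|\varphi(v)-s|$.

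In mode $0$, the current vertex is not low. Thus $g_0-g_1\ge-J/2$, and hence $g_0\ge J/4$. Likewise $g_1\ge J/4$ in mode $1$.

Consider the process equal to $g_0$ in mode $0$ and to $g_1+s$ in mode $1$. It is nonnegative and starts at most at $5J/4$. By (13), its drift apart from switches is at most $-g_i\le-J/4$. Each switch increases it by the overshoot. The expected total overshoot is therefore at least $6J/4-5J/4=J/4$.

Comparing a switching vertex with its predecessor bounds each overshoot by $6\max_vD_v\le J/8$. Thus

$$\mathbb E[\text{total overshoot, excluding the first switch}]\ge J/8.\tag{14}$$

**Step 2: length traveled inside a set.** Let $N_e$ be the expected number of jumps along $e$, in either direction. We claim that for every $S\subseteq V$,

$$\sum_{e\subseteq S}N_e\|e\|\le14|S|.\tag{15}$$

Fix $e=\{u,v\}$ with $N_e>0$. Choose an outcome $z$ and an orientation so that $f(\cdot)=\ell_\cdot(z)$ satisfies $f(v)-f(u)=\|e\|$. Let $\bar t$ denote $t$ clipped to $[f(u),f(v)]$, and let $\psi'(t)=(f(v)-\bar t)/\|e\|\in[0,1]$. For all $t,t'$,

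$$\psi(t')-\psi(t)\le\psi'(t)(t'-t)-\frac{(\bar t'-\bar t)^2}{2\|e\|}.$$

By (13), $f$ has drift at most $1$ in either mode. Also $\psi\circ f$ has range at most $1$. Dynkin's formula gives

$$-1\le6-\frac{\mathcal E}{2\|e\|},\qquad\text{where }\mathcal E=\sum_{\{b,c\}}N_{\{b,c\}}\big(\overline{f(b)}-\overline{f(c)}\big)^2.$$

Let $R_e$ be the effective resistance between $u$ and $v$ for the conductances $N$. Dirichlet's principle gives $\|e\|^2\le R_e\mathcal E\le14R_e\|e\|$.

By Kirchhoff's formula, $N_eR_e$ is the probability that $e$ belongs to the weighted random spanning tree of its component (Lyons and Peres, 2016, Chapter 4). A forest has at most $|S|$ edges inside $S$. This proves (15).

**Step 3: each switch uses length.** Consider a switch other than the first, with overshoot $r$. By symmetry, suppose it occurs at a high vertex. Let $u_0,\dots,u_n$ be the path since the previous switch. Then $u_0$ is low, none of $u_0,\dots,u_{n-1}$ is high, and $D_{u_n}<r/4$.

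If $i<n$ and the path from $u_i$ to $u_n$ has length at most $3$, then

$$3r/4-D_{u_i}\le\varphi(u_i)-s\le4D_{u_i}.$$

Hence $u_i$ belongs to

$$S_r=\{u:|\varphi(u)-s|\le4D_u,\ D_u\ge r/7\}.$$

Since $u_0\notin S_r$, the whole path has length greater than $3$. Edges have length at most $1$, so its longest final segment of length at most $3$ has length greater than $2$. Removing the last edge leaves a path of length greater than $1$ inside $S_r$.

Different switches use disjoint jumps, and $S_r$ decreases with $r$. By (15), the expected number of non-first switches with overshoot at least $r$ is at most $14|S_r|$. Integrating over $r>0$ and using (14),

$$J/8\le98\sum_uD_u\,\mathbf 1[|\varphi(u)-s|\le4D_u].$$

Integrating over $s\in[-J/4,J/4]$ gives $J^2/16\le784\|D\|_2^2$. ∎

### G.2 Proof of Lemma 10

**Step 1: random pairs.** Suppose a random pair satisfies $\mathbb E\,\ell_e(\theta_0-\theta_1)^2\le s^2\|e\|^2$ on every edge. Let $\varphi=g_{\theta_0}-g_{\theta_1}$. Minkowski's inequality gives $\mathbb E(\varphi(u)-\varphi(v))^2\le s^2\mathrm{dist}(u,v)^2$.

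In the spirit of exponential-shift clustering (Miller et al., 2013), define distributions $P_u(c)\propto\exp(-\mathrm{dist}(u,c))$ on $V$, and put

$$D_u=\exp(6)\sum_cP_u(c)\,|\varphi(u)-\varphi(c)|.$$

If $\mathrm{dist}(u,v)\le3$, then $P_u\le\exp(6)P_v$. Averaging the triangle inequality over $c\sim P_u$ shows that $D$ satisfies the hypothesis of Lemma 12.

The normalizer of $P_u$ is at least $1$, so $P_u(\mathrm{dist}(u,c)\ge\log K+r)\le\exp(-r)$. Hence $\mathbb ED_u^2\lesssim s^2\Lambda^2$, and

$$\mathbb EJ(\theta_0,\theta_1)\lesssim s\sqrt K\Lambda.\tag{16}$$

**Step 2: averaging.** Let $\bar\theta_k$ and $\bar\theta_k'$ be independent averages of $k$ copies of $\theta$. By (16),

$$\mathbb Eh(\bar\theta_{2k})-\mathbb Eh(\bar\theta_k)=\tfrac12\mathbb EJ(\bar\theta_k,\bar\theta_k')\lesssim s\Lambda\sqrt{K/k}.$$

Sum over $k=1,2,4,\dots$ and use $\bar\theta_k\to q$. This gives $h(q)-\mathbb Eh(\theta)\lesssim s\sqrt K\Lambda$.

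If $v\in V$ is optimal at $q$, then $g_\theta(v)\le\sum_e|\ell_e(\theta-q)|$, where the sum is over a fixed spanning tree. Taking expectations gives the alternative bound $sK$. Thus

$$h(q)-\mathbb Eh(\theta)\lesssim s\sqrt K\min\{\Lambda,\sqrt K\},\tag{17}$$

which proves the lemma for $\eta>1/2$.

**Step 3: a rare alternative.** Let $\eta\le1/2$. Write $q_0$ for the constant value of $\theta$, and $q_1$ for its mean on the complementary event. Define

$$q_\lambda=(1-\lambda)q_0+\lambda q_1,\qquad Q(\lambda)=h(q_\lambda)-(1-\lambda)h(q_0)-\lambda h(q_1).$$

Then $q=q_\eta$. Applying (17) conditionally on the complementary event, with parameter $s/\sqrt\eta$, gives

$$h(q)-\mathbb Eh(\theta)-Q(\eta)\lesssim s\sqrt{K\eta}\min\{\Lambda,\sqrt K\}.$$

It remains to bound $Q(\eta)$. Since $q_1-q_0=(q_1-q)/(1-\eta)$, every edge satisfies $|\ell_e(q_1-q_0)|\le\omega\|e\|$ with $\omega=2s/\sqrt\eta$. Taking $v\in V$ optimal at $q_0$ and summing along a path gives $Q(\eta)\le\eta g_{q_1}(v)\le\eta K\omega$.

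For $\lambda\le1/2$, apply Lemma 12 to $(q_0,q_{2\lambda})$ with $D\equiv3\lambda\omega$. Since $Q(\lambda)-Q(2\lambda)/2=J(q_0,q_{2\lambda})/2$,

$$\frac{Q(\lambda)}\lambda\le\frac{Q(2\lambda)}{2\lambda}+168\,\omega\sqrt K.$$

By concavity, $Q(\lambda)/\lambda$ is nonincreasing, and it vanishes at $\lambda=1$. Hence $Q(\eta)\le168\,\eta\omega\sqrt K\lceil\log_2(1/\eta)\rceil$. Taking the smaller of the two bounds on $Q(\eta)$ completes the proof. ∎
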